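# Understanding the Limits of Nearest-Neighbor Candidate Pools for Monotonic Proximity Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu and Zhang proposed to make the Monotonic Relative Neighborhood Graph (MRNG) affordable by letting each node choose its neighbors from a small candidate pool. We study how much navigability is lost in the worst case when the pool consists of the $l$ nearest neighbors. We fix the dimension $d\ge2$ and consider $n$ points at mutual distance at least $1$ in a cube of volume $\kappa n$, where $\kappa$ exceeds a constant depending on $d$ and $l\le n/(6d)$. For a single query, the worst-case fraction of local minimum nodes is $\Theta(\min\{1,(\kappa^{d-1}/l)^{1/d}\})$. The fraction of nodes that lose an MRNG edge, and with it monotonicity, can be polynomially larger. In the plane we prove that it is $\min\{1,(\kappa^3/l)^{1/4}\}$, up to a factor $O((\kappa l)^{\epsilon})$ for every $\epsilon>0$. The examples are built from Pohoata's point-line configurations. For the upper bound we prove a one-sided extension of the incidence theorem that Cohen, Pohoata and Zakharov used for Heilbronn's triangle problem. For $d\ge3$ we prove only lower bounds on this second fraction.

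## 1 Introduction

This work concerns the approximate nearest neighbor (ANN) search problem, in which a dataset $S\subseteq\mathbb R^d$ is preprocessed so that points close to a query can be found quickly. Graph-based methods store $S$ as a proximity graph and walk along its edges toward the query. MRNG [8] is a basic model for them. Zhu and Zhang [21] showed that it is an edge-minimal monotonic graph: greedy search reaches every data point from every node, and deleting any edge destroys this property.

The direct construction of MRNG takes at least quadratic time. For this reason [21] defines *generalized MRNG*, in which a node examines a pool of at most $l$ candidates and keeps at most $m$. Given the pools, the construction takes $O(nl(\log l+m))$ time. Zhu and Zhang identify $l$ and $m$ as the parameters that trade navigability against indexing cost, and they examine $m$ experimentally. We analyze $l$ for pools made of nearest neighbors.

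To state our results simply, we fix $d\ge2$, take $l\le n/(6d)$, and let the volume per point $\kappa$ be a sufficiently large constant. We prove the following:

- In the worst case, a $\Theta(l^{-1/d})$ fraction of the nodes are local minimum nodes for a single query (Theorem 6).
- In the plane, the worst-case fraction of nodes that lose an MRNG edge is $l^{-1/4+o(1)}$ (Theorem 7). This is our main result. For example, about $n^{3/4}$ nodes can lose an edge even when each pool holds a twelfth of the dataset.
- For $d\ge3$, this fraction can be as large as $l^{-1/(2d)-o(1)}$. For large $d$ and infinitely many $l$, it can be as large as $l^{-O(1/(d\log d))}$ (Corollary 10). We have no matching upper bound for $d\ge3$.
- The extra loss comes from the edge-selection rule of MRNG. Another rule of bounded degree, applied to the same pools, breaks monotonicity at only an $O(l^{-1/d})$ fraction of the nodes (Lemma 12).

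The paper is organized as follows. Section 2 reviews earlier work. Section 3 defines the model and two measures of lost navigability, which are analyzed in Sections 4 and 5. Most proofs are in the appendix.

**Notations.** We write $n=|S|$, $\delta$ for Euclidean distance, $N_{out}(v)$ for the out-neighborhood of $v$, and $e_1,\dots,e_d$ for the standard basis. To avoid ties, all pairwise distances in a dataset are assumed distinct. We write $r_v$ for the distance from $v$ to its $l$-th nearest neighbor in $S\setminus\{v\}$. Implied constants may depend on $d$ and on fixed exponents such as $\epsilon$, but not on $n$, $\kappa$ or $l$. We do not optimize them.

## 2 Related Work

The edge-selection rule of MRNG goes back to Arya and Mount [1], and Fu et al. [8] based the NSG index on it. Indyk and Xu [10] give hard instances for the search time of several practical indices. Diwan et al. [6] bound the size of monotonic (navigable) graphs. Khanna et al. [11] and Conway et al. [5] approximate the sparsest one, and [11] shows that pruning the full candidate set can be far from optimal. Avi and Musco [2] and Waizer and Danieli [18] relax monotonicity, with no restriction on where edges come from. For random data, Prokhorenkova and Shekhovtsov [16] analyze unpruned nearest neighbor graphs, and Ma et al. [12] analyze the degree of the pruned graph and its truncation. Yang et al. [19] compare search on a nearest neighbor graph before and after pruning. We know of no earlier tight worst-case bound in terms of the pool size. Our density parameter follows the study of point sets of small spread in computational geometry, as in [7].

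The closest technical work comes from Heilbronn's triangle problem. Take $N$ points in the unit square and a line through each, so that every line stays at distance $\eta$ from all the other points. Cohen, Pohoata and Zakharov [4], building on Roth [17], proved that $N\le\eta^{-3/2-o(1)}$. Pohoata [14] used number fields to show that the exponent is sharp. In higher dimensions, Hunter et al. [9] give constructions, and Maldague et al. [13] give an upper bound for $d=3$.

We use the constructions of [9, 14] as black boxes. The upper bound of [4] does not apply as stated, because a missing MRNG edge gives an empty corridor on only one side of its node. We prove the one-sided bound that we need, and Section 5.2 says which parts of the proof come from [4].

## 3 MRNG with Nearest-Neighbor Candidate Pools

We recall Algorithm 2 of [21]. A node $v$ scans its pool $U_v$ in increasing order of distance. It accepts a candidate $w$ if $\delta(v,w)<\delta(u,w)$ for every $u$ accepted earlier, and it stops after $m$ acceptances. With $U_v=S\setminus\{v\}$ and $m=n$, the output is MRNG.

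Let $G_l$ be the output when $U_v$ consists of the $l$ nearest neighbors of $v$ and $m=n$. More generally, call a generalized MRNG *$l$-local* if every $U_v$ is a subset of these $l$ points, whatever the value of $m$. NSG also collects candidates along a search path, and such pools are outside this model.

### 3.1 Two measures of lost navigability

On a dataset made of distant clusters, local pools never see beyond a cluster. Any guarantee must therefore depend on how much empty space the dataset contains.

**Definition 1.** A dataset $S\subseteq\mathbb R^d$ is *$\kappa$-packed* if its pairwise distances are at least $1$ and it lies in a cube of volume $\kappa n$.

After scaling, every dataset is $\kappa$-packed with $\kappa=\Phi^d/n$, where $\Phi$ is the ratio of its largest to its smallest distance.

**Definition 2.** As in [21], $v$ is a *local minimum node* for $q\in\mathbb R^d$ if $\delta(u,q)\ge\delta(v,q)$ for all $u\in N_{out}(v)$. We call $v$ *defective* if it is a local minimum node for some $w\in S\setminus\{v\}$.

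A graph is monotonic exactly when it has no defective node. In $G_l$ each candidate is either accepted or rejected on account of an accepted one. Hence

$$\text{every } w\in U_v \text{ has some } u\in N_{out}(v) \text{ with } \delta(u,w)<\delta(v,w). \tag{1}$$

**Observation 3.** *A node is defective in $G_l$ if and only if one of its MRNG out-edges is missing from $G_l$.*

Indeed, the scan for $G_l$ is an initial part of the scan for MRNG. If no edge is missing, then (1) for the full pool shows that $v$ is not defective. Otherwise, the first MRNG neighbor $w$ outside $U_v$ passes the acceptance test against all of $N_{out}(v)$, so $v$ is a local minimum node for $w$.

MRNG has degree $O(1)$ in fixed dimension [21, Lemma 5]. Up to a constant factor, the number of defective nodes is thus the number of missing MRNG edges. It is also, up to a constant factor, the least number of edges whose addition makes $G_l$ monotonic.

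Taking maxima over all $\kappa$-packed datasets of $n$ points in $\mathbb R^d$, we define

$$\mathrm{Loc}_d(n,\kappa,l)=\max_S\max_{q\in\mathbb R^d}\frac{\#\{\text{local minimum nodes of }G_l\text{ for }q\}}{n},$$

$$\mathrm{Def}_d(n,\kappa,l)=\max_S\frac{\#\{\text{defective nodes of }G_l\}}{n}.$$

We call the parameters *admissible* if $d\ge2$, $1\le l\le n/(6d)$ and $\kappa\ge\kappa_0(d)$, where $\kappa_0(d)$ is a constant fixed in Appendix A.2.

### 3.2 Local minimum nodes and free segments

Call a segment starting at $v\in S$ *free* if every other data point is at distance more than $1/4$ from it. Our upper bounds rest on two lemmas, proved in Appendix A.1.

**Lemma 4.** *Let $S$ be $\kappa$-packed, and let $v$ be a local minimum node of $G_l$ for $q\ne v$. Then the segment of length $\frac12\min\{r_v,\delta(v,q)\}$ from $v$ toward $q$ is free.*

**Lemma 5.** *Let $S$ be $\kappa$-packed, $W\subseteq S$ and $0<\alpha<d$. Suppose that for every $R\ge1$, every axis-parallel cube of side $R$ contains $O(R^\alpha)$ nodes $v\in W$ with $r_v\ge R$. Then $|W|/n=O((\kappa l)^{\alpha/d}/l)$.*

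## 4 Local Minimum Nodes for a Single Query

When the query is fixed, all the free segments of Lemma 4 aim at the same point. No node can sit closely behind another, so a cube of side $R$ holds only about one layer of them. This leads to a tight bound in every dimension, proved in Appendix A.3.

**Theorem 6.** *For admissible parameters,*

$$\mathrm{Loc}_d(n,\kappa,l)=\Theta\left(\min\left\{1,(\kappa^{d-1}/l)^{1/d}\right\}\right).$$

*The lower bound is attained on one dataset simultaneously by at least $n/2$ queries $q\in S$.*

## 5 Defective Nodes: How Much of MRNG a Pool Can Miss

Different defective nodes may fail on different queries. Their free segments can then cross, and many more of them fit in a cube.

**Theorem 7.** *For $d=2$, admissible parameters and every $\epsilon>0$,*

$$\Omega\left(\min\left\{1,(\kappa l)^{-\epsilon}(\kappa^3/l)^{1/4}\right\}\right)\le\mathrm{Def}_2(n,\kappa,l)\le O\left(\min\left\{1,(\kappa l)^{\epsilon}(\kappa^3/l)^{1/4}\right\}\right).$$

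In the plane, pools of size $l\gg\kappa$ thus make local minimum nodes rare for each query. In contrast, a constant fraction of the nodes can remain defective until $l=\kappa^{3-o(1)}$, and the exponent $3$ is exact.

### 5.1 Lower bound from separated points and lines

Let $N_d(\rho)$ be the largest $N$ for which there are points $p_1,\dots,p_N\in[0,1]^d$ and lines $\mathcal L_i\ni p_i$ with $\mathrm{dist}(p_j,\mathcal L_i)\ge1/\rho$ for all $i\ne j$.

Given such a configuration, we surround each $p_i$ with *guards* in the directions perpendicular to $\mathcal L_i$. The guards are accepted first, and they reject every candidate outside a narrow corridor around $\mathcal L_i$. We then place a data point in the corridor, beyond the reach of the pool. Appendix A.4 gives the details.

**Lemma 8.** *There is $c=c(d)>0$ with the following property. For admissible parameters, there is a $\kappa$-packed dataset of $n$ points on which every $l$-local generalized MRNG has at least*

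$$cn\cdot\min\left\{1,\ N_d\big(c(\kappa l)^{1/d}\big)/l\right\}$$

*defective nodes.*

Theorem 1.1 of [14] states that for every $\epsilon>0$ and every sufficiently large $N$, there are $N$ point-line pairs in $[0,1]^2$ with separation at least $N^{-2/3-\epsilon}$. Hence

$$N_2(\rho)=\Omega(\rho^{3/2-\epsilon})\quad\text{for every }0<\epsilon<1. \tag{2}$$

Since $(\kappa l)^{3/4}/l=(\kappa^3/l)^{1/4}$, Lemma 8 and (2) give the lower bound of Theorem 7.

### 5.2 Matching upper bound in the plane

The next theorem shows that the exponent $3/2$ remains valid when each line has to avoid only the points that come after it, in an arbitrary order.

**Theorem 9.** *Let $\epsilon>0$ and $0<\eta\le1$. Suppose that $(x_i,y_i,\xi_i)\in[-1,1]^3$, $1\le i\le N$, satisfy*

$$|y_j-y_i-\xi_i(x_j-x_i)|>\eta\qquad\text{for all }i<j.$$

*Then $N=O(\eta^{-3/2-\epsilon})$.*

With all $i\ne j$ in place of $i<j$, this is Theorem 1.1 of [4]. Our proof, in Appendix A.5, follows the plan of that paper. We describe the configuration by a Lipschitz function of two scales, zoom in at a suitable pair of scales, and compare an initial count of incidences with a high-low estimate. We adapt both estimates to the order. We also choose the scales by a different and short argument, which finds a suitable point of differentiability.

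*Proof of the upper bound in Theorem 7.* We may assume $\epsilon<1/4$. Consider the defective nodes with $r_v\ge R$ in a square of side $R/4$. By (1), each is a local minimum node for a point outside its pool. By Lemma 4, each has a free segment of length $R/2$.

After rotating by a multiple of $90^\circ$, at least a quarter of these segments point to the right with slope in $[-1,1]$. List their nodes $(x_i,y_i)$ by nondecreasing $x_i$, and let $\xi_i$ be the slopes. For $i<j$, the point $(x_j,\ y_i+\xi_i(x_j-x_i))$ lies on the $i$-th segment, because $\sqrt2R/4<R/2$. It is therefore more than $1/4$ away from $(x_j,y_j)$.

Rescale the square to $[0,1]^2$ and apply Theorem 9 with $\eta=1/R$. This bounds the number of nodes by $O(R^{3/2+2\epsilon})$. Sixteen such squares cover a square of side $R$, so Lemma 5 with $\alpha=3/2+2\epsilon$ completes the proof. ∎

### 5.3 Lower bounds in higher dimensions

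**Corollary 10.** *(1) For admissible parameters and every $\epsilon>0$,*

$$\mathrm{Def}_d(n,\kappa,l)=\Omega\left(\min\left\{1,(\kappa l)^{-\epsilon}(\kappa^{2d-1}/l)^{1/(2d)}\right\}\right).$$

*(2) There is an absolute constant $C$ such that, for every sufficiently large $d$ and every fixed $\kappa\ge\kappa_0(d)$, infinitely many $l$ satisfy $\mathrm{Def}_d(n,\kappa,l)\ge l^{-C/(d\log d)}$ for all $n\ge6dl$.*

*Proof.* Copies of a configuration in parallel hyperplanes $1/\rho$ apart show that $N_d(\rho)\ge\rho N_{d-1}(\rho)$. With (2), this gives $N_d(\rho)=\Omega(\rho^{d-1/2-\epsilon})$. Lemma 8 then gives the first part.

By [9, Corollary 1.17 and the remark after it], for every $\gamma>0$ and every $d>d_0(\gamma)=\exp(O(1/\gamma))$, there are arbitrarily large $\rho$ with $N_d(\rho)\ge\rho^{d-\gamma}$. For such $\rho$, Lemma 8 with $l=\lceil(\rho/c)^d/\kappa\rceil$ gives $\mathrm{Def}_d=\Omega(l^{-\gamma/d})$. Take $\gamma=O(1/\log d)$. ∎

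By Lemma 8, any bound $\mathrm{Def}_d=O(l^{-\beta})$ for fixed $\kappa\ge\kappa_0(d)$ and $\beta>0$ would imply $N_d(\rho)=O(\rho^{d-d\beta})$. For $d\ge4$, such a power saving is listed as an open problem in [9].

### 5.4 Two attempts at repair

It is natural to add random candidates to the pools. In our examples they are unlikely to survive pruning, as shown in Appendix A.4.

**Observation 11.** *Enlarge each pool in Lemma 8 by $o(n/(\kappa n)^{1/d})$ uniformly random data points. Then the lower bound of that lemma still holds in expectation, up to a factor $1-o(1)$.*

Changing the selection rule does help. Following Yao [20], fix a partition of $\mathbb R^d\setminus\{0\}$ into $O(1)$ cones, each with nonempty interior and angular diameter less than $60^\circ$. Under the *cone rule*, $v$ keeps its nearest candidate in each cone translated to $v$. The following lemma is proved in Appendix A.6.

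**Lemma 12.** *On a $\kappa$-packed dataset, the cone rule applied to the $l$ nearest neighbors leaves an $O((\kappa^{d-1}/l)^{1/d})$ fraction of the nodes defective.*

Suppose that $d=2$, that $\kappa\ge\kappa_0(2)$ is fixed, and that we want at most a $\tau$ fraction of defective nodes on all large $\kappa$-packed datasets. The cone rule needs pools of size $O(\tau^{-2})$, whereas the MRNG rule needs $\tau^{-4+o(1)}$.

## 6 Conclusion

We quantified the worst-case effect of nearest-neighbor candidate pools on MRNG in fixed dimension. When the volume per point is a large constant, the fraction of local minimum nodes for one query decays as $l^{-1/d}$. The fraction of nodes that lose monotonicity decays more slowly, and in the plane its exponent is exactly $1/4$. These results concern the structure of the graph and do not determine the recall of best-first search. The exponent for $d\ge3$ and the analysis of pools collected along search paths remain open.

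## A Appendix

### A.1 Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* Let $K$ be the set of all points for which $v$ is a local minimum node. It is an intersection of closed halfspaces. It contains $q$ and the closed ball of radius $1/2$ about $v$. By convexity, it contains every point within $1/4$ of the first half of the segment $vq$.

Suppose that a data point $w\ne v$ is within $1/4$ of the segment in the lemma. Then $w\in K$. Also $\delta(v,w)\le r_v/2+1/4\le r_v$, so $w\in U_v$. This contradicts (1). ∎

*Proof of Lemma 5.* We have $1\le r_v\le\sqrt d(\kappa n)^{1/d}$. For each power of two $R$ in this range, consider the cubes of a grid of side $R$ that contain a node with $R\le r_v<2R$.

By volume, there are $O(\kappa n/R^d)$ such cubes. There are also $O(n/l)$ of them, because each has $l$ data points within distance $2R$, and each data point is that close to $O(1)$ cubes. Therefore

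$$|W|=O\Big(\sum_R R^\alpha\min\{n/l,\ \kappa n/R^d\}\Big).$$

The terms decay geometrically on both sides of $R=(\kappa l)^{1/d}$, which gives the claim. ∎

### A.2 Assembling a dataset from blocks

Both lower bounds use the same layout. Put

$$R=(\kappa l)^{1/d}/12000,\qquad L=2000R(n/l)^{1/d}=(\kappa n)^{1/d}/6.$$

Choose $\kappa_0(d)$ so that $\kappa\ge\kappa_0(d)$ implies $R\ge20\sqrt d\,l^{1/d}$. We can then choose $l$ points of $2\mathbb Z^d$ within distance $R$ of $-10Re_d$. We call them the *filler*.

A *block* is a set of at most $3dl$ points that contains the filler, lies within distance $100R$ of the origin, and has pairwise distances greater than $1$. Given a block, place

$$b=\lfloor n/(6dl)\rfloor\ge n/(12dl)$$

translates of it in $[0,L]^d$, on a grid of spacing $1000R$. They fit because $1000R\lceil b^{1/d}\rceil\le L$, and they use at most $n/2$ points. Put the remaining points, called the *top cluster*, at points of $2\mathbb Z^d$ in $[0,L]^{d-1}\times[4L,5L]$. There is room because $L\ge2000n^{1/d}$.

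Each block has diameter at most $200R$ and is at least $800R$ away from all other points. So every non-filler point of a block has its $l$ nearest neighbors in that block.

Finally, perturb the points slightly to make all distances distinct. The result lies in a cube of side $6L$ and is $\kappa$-packed. The finitely many distance comparisons used below are strict and survive a small enough perturbation, so we compute with the unperturbed coordinates.

### A.3 Proof of Theorem 6

*Upper bound.* Fix $q$, a number $R\ge1$ and a cube of side $R$. Consider the local minimum nodes for $q$ in this cube that have $r_v\ge R$. By Lemma 5, it suffices to show that there are $O(R^{d-1})$ of them.

Only $O(1)$ of them have $\delta(v,q)<1$. Classify the others by the largest power of two $D\le\min\{R,\delta(v,q)\}$. A class has diameter $O(D)$, because either $R<2D$ or the class lies within $2D$ of $q$. Split it into $O(1)$ pieces of diameter at most $D/2$. By Lemma 4, each node in the class has a free segment of length $D/2$ toward $q$.

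Let $v,v'$ be distinct nodes in one piece, with $\delta(v,q)\ge\delta(v',q)$. Let $z$ be the point of the segment $vq$ with $\delta(z,q)=\delta(v',q)$. Then $\delta(v,z)\le\delta(v,v')\le D/2$, so $\delta(z,v')>1/4$.

Project the piece radially from $q$ onto the sphere about $q$ through its farthest node. By the last inequality, the images are more than $1/4$ apart. Each node moves by at most $D/2$, so the images lie in a part of the sphere of diameter at most $3D/2$. Hence the piece has $O(D^{d-1})$ nodes. Summing over $D\le R$ gives $O(R^{d-1})$.

*Lower bound.* Take $R$ as in Appendix A.2. Choose $N$ *peaks* $(z,0)$ with $z\in10\mathbb Z^{d-1}$ and $|z|\le R$, where $N\le l$ and $N=\Omega(\min\{l,R^{d-1}\})$. Give each peak the guards $(z\pm2e_i,-1)$ for $1\le i<d$. The peaks, guards and filler form a block.

Let $v$ be a peak. Its guards are its nearest points. They are at distance $\sqrt5$ from $v$ and at least $\sqrt8$ from each other, so every guard in the pool is accepted. For any point $w$, write $w-v=(x,y)$ with $x\in\mathbb R^{d-1}$. Then

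$$\max_{u\text{ a guard of }v}\big(\delta(v,w)^2-\delta(u,w)^2\big)=4\|x\|_\infty-2y-5.$$

This is positive for every other point $w$ of the block, so all out-neighbors of $v$ are guards of $v$. It is negative for $w$ in the top cluster, where $\|x\|_\infty\le L$ and $y\ge3L$.

Thus all $bN$ peaks are local minimum nodes for each of the at least $n/2$ points of the top cluster. Finally, $bN/n=\Omega(\min\{1,(\kappa l)^{1-1/d}/l\})$. ∎

### A.4 Proofs of Lemma 8 and Observation 11

*Proof of Lemma 8.* Take $R$ as in Appendix A.2. Scale a configuration attaining $N_d(R/(20d))$ by the factor $R/\sqrt d$. Its points $p_i$ now lie within $R$ of the origin, and $\mathrm{dist}(p_j,\mathcal L_i)\ge20\sqrt d$ for $i\ne j$.

Let $\theta_i$ be a unit vector along $\mathcal L_i$. After keeping a constant fraction of the pairs and rotating, we may assume $|\theta_i-e_1|\le1/10$ for all $i$. Keep at most $l$ pairs. This leaves $N=\Omega(\min\{l,N_d(R/(20d))\})$ of them. The block consists of:

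- the *centers* $p_i$;
- the *guards* $p_i\pm4f$, where $f$ ranges over an orthonormal basis of $\theta_i^\perp$;
- the filler;
- the *witnesses*, a maximal subset of $\{p_i+50R\theta_i\}$ with pairwise distances greater than $1$.

There are at most $(2d+1)l\le3dl$ points. By maximality, every $\mathcal L_i$ has a witness within distance $1$.

Call the centers, guards and filler the *core*. Every center is within $12R$ of all core points and at least $48R$ from all witnesses. Its $l$ nearest neighbors therefore lie in the core.

We claim that every core point $w$ other than $p_i$ and its guards is at distance at least $16\sqrt d$ from $\mathcal L_i$. For centers and guards this follows from the separation. For a filler point, $8R\le|w-p_i|\le12R$ and $|\langle w-p_i,\theta_i\rangle|\le2R+12R/10$, so the distance exceeds $4R$. This proves the claim.

The claim shows that pairwise distances in the block exceed $1$. It also shows that the guards of $p_i$ are its nearest data points, and that $p_i$ is the unique nearest data point of each of its guards. Moreover, for every point $w$,

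$$\max_{u\text{ a guard of }p_i}\big(\delta(p_i,w)^2-\delta(u,w)^2\big)=8\max_f|\langle w-p_i,f\rangle|-16. \tag{3}$$

This is positive if $\mathrm{dist}(w,\mathcal L_i)\ge3\sqrt d$, and negative if $\mathrm{dist}(w,\mathcal L_i)\le1$.

Now consider any $l$-local generalized MRNG. If some guard $u$ of $p_i$ is not an out-neighbor of $p_i$, then $p_i$ is a local minimum node for $u$. Otherwise all guards were accepted before any other candidate was scanned. By the claim and (3), no other candidate is accepted. By (3) again, $p_i$ is a local minimum node for the witness near $\mathcal L_i$. In both cases $p_i$ is defective, so the graph has at least $bN$ defective nodes. ∎

*Proof of Observation 11.* The preceding argument still shows that $p_i$ is defective unless an added candidate lies within $3\sqrt d$ of $\mathcal L_i$. Data points are $1$-separated, so only $O(L)=O((\kappa n)^{1/d})$ of them lie there. A union bound shows that each center remains defective with probability $1-o(1)$. ∎

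### A.5 Proof of Theorem 9

We first set up notation and regularize a supposed counterexample (Lemma 13). Lemma 14 selects the scales at which we zoom in. Lemmas 15 and 16 bound the number of ordered incidences from below and from above, and the two bounds will contradict each other. In this section the letters $u,v,w$ no longer denote nodes.

A *flag* $\omega=(x,y,\xi)$ stands for the point $(x,y)$ together with the line of slope $\xi$ through it. Define

$$g(\omega,\omega')=y'-y-\xi(x'-x),$$

$$P_{u,v}(\omega)=\{\omega':|x'-x|\le u,\ |\xi'-\xi|\le v,\ |g(\omega,\omega')|\le uv\}.$$

A finite set $X$ of flags with a linear order $\prec$ is *$\eta$-separated* if $|g(\omega,\omega')|>\eta$ whenever $\omega\prec\omega'$. We put

$$m_X(u,v)=\max_{\omega\in X}|X\cap P_{u,v}(\omega)|,\qquad I_X(w)=\#\{(\omega,\omega')\in X^2:\omega\preceq\omega',\ |g(\omega,\omega')|\le w\}.$$

Partition $\mathbb R^3$ into *$(u,v)$-cells*. For $i,k\in\mathbb Z$ and $\xi_0\in\frac v2\mathbb Z$, a cell is given by

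$$x\in[iu,(i+1)u),\qquad \xi\in[\xi_0,\xi_0+v/2),\qquad y-\xi_0x\in[kuv/2,(k+1)uv/2).$$

We have the identities

$$g(\omega,\omega')=(y'-\xi_0x')-(y-\xi_0x)-(\xi-\xi_0)(x'-x),$$

$$g(\omega,\omega')+g(\omega',\omega)=(\xi'-\xi)(x'-x).$$

They give three facts:

- **(a)** A $(u,v)$-cell is contained in $P_{u,v}(\omega)$ for each of its members $\omega$.
- **(b)** Every $P_{2u,2v}(\omega)$ meets $O(1)$ of the $(u,v)$-cells.
- **(c)** If $\omega'\in P_{u,v}(\omega)$, then $\omega\in P_{2u,2v}(\omega')$.

By (a), a cell with $uv\le\eta$ contains at most one flag of an $\eta$-separated set. Using $(\eta,1)$-cells, we get $N=O(\eta^{-2})$ in Theorem 9.

Suppose that the theorem fails. Then, for some $0<\gamma<1$ and a sequence $\eta\to0$, there are $\eta$-separated sets $X_0\subseteq[-1,1]^3$ of size $N=\lceil\eta^{-3/2-\gamma}\rceil$. Terms $o(1)$ refer to this sequence.

The first lemma is a uniformization argument of the kind used in [4].

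**Lemma 13.** *Along a subsequence, there are subsets $X\subseteq X_0$ and a bounded Lipschitz function $h:\mathbb R^2\to[0,\infty)$ such that*

$$|X\cap P_{\eta^a,\eta^b}(\omega)|=\eta^{-h(a,b)+o(1)} \tag{4}$$

*uniformly for $\omega\in X$ and for $(a,b)$ in any bounded set. Moreover, $h(0,0)=3/2+\gamma$, and $h(a,b)=0$ when $a+b\ge1$.*

*Proof.* Fix an integer $k$. The $J$ points $(a,b)$ of the grid $(\frac1k\mathbb Z\cap[-k,k])^2$ give $J$ partitions of $X_0$ into $(\eta^a,\eta^b)$-cells. By pigeonholing, there are numbers $n_1,\dots,n_J$ and a subset $X_1$ of size at least $N/(1+\log_2N)^J$ with the following property: every cell of the $j$-th partition that meets $X_1$ contains between $n_j$ and $2n_j$ flags of $X_0$. There are at most $N/n_j$ such cells.

Starting from $X_1$, repeatedly empty any cell of any partition $j$ that has fewer than $n_j|X_1|/(2JN)$ remaining flags. Each cell is emptied at most once, so at most $|X_1|/2$ flags are deleted. Let $X$ be the rest.

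Let $k\to\infty$ slowly enough that $J(1+\log_2N)^J=\eta^{-o(1)}$. Then $|X|=N\eta^{o(1)}$, and the nonempty cells of each partition have equal sizes up to a factor $\eta^{-o(1)}$. By (a) and (b), at every grid point and for every $\omega\in X$,

$$|X\cap P_{\eta^a,\eta^b}(\omega)|=\eta^{o(1)}m_X(\eta^a,\eta^b).$$

The function $m_X$ is monotone, and $m_X(2u,2v)=O(m_X(u,v))$ by (a) and (b). Hence the uniformly bounded functions $h_\eta(a,b)=\log m_X(\eta^a,\eta^b)/\log(1/\eta)$ satisfy $|h_\eta(z)-h_\eta(z')|\le O(|z-z'|)+o(1)$. By the Arzelà–Ascoli argument, a subsequence converges locally uniformly to a Lipschitz function $h$. Monotonicity of the sets $P_{u,v}$ extends (4) from grid points to all points.

The cube $[-1,1]^3$ meets $O(1)$ of the $(1,1)$-cells, which gives $h(0,0)=3/2+\gamma$. For $a+b\ge1$, each cell holds at most one flag, so $h(a,b)=0$ by (b). ∎

The next proof borrows from Preiss [15] the idea of looking for differentiability near an almost extremal derivative.

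**Lemma 14.** *Let $H:\mathbb R^2\to\mathbb R$ be Lipschitz and attain its global maximum at a point $z_0$ of an open set $\Omega$. For every $\epsilon>0$, there is a point $z\in\Omega$ at which $H$ is differentiable and*

$$D(z):=\sup_{s>0}\frac{H(z+se_1)+H(z+se_2)-2H(z)}{s}<\epsilon.$$

*Proof.* Let $K\ge1$ be a Lipschitz constant of $H$. Put $\mu=\epsilon/4$ and $p^*=\frac{K^2}{2\mu}(1,1)$. Let $\mathcal A$ be the set of pairs $(z,p)\in\Omega\times\mathbb R^2$ such that $D(z)<\epsilon$ and

$$H(z+w)\le H(z)+p\cdot w+o(|w|)\quad\text{as }w\to0.$$

Then $(z_0,0)\in\mathcal A$, and $|p|\le K$ throughout $\mathcal A$. So we can choose $(z,p)\in\mathcal A$ with $|p-p^*|\ge|p^*|$ and

$$|p'-p^*|^2\le|p-p^*|^2+\mu^2/2\quad\text{for all }(z',p')\in\mathcal A. \tag{5}$$

The first condition gives $2p\cdot p^*\le|p|^2\le K^2$, that is, $p_1+p_2\le\mu$.

Let $f(w)=H(z+w)-H(z)-p\cdot w$. Choose $r>0$ such that $f(w)\le\mu|w|/2$ for $|w|\le2r$. Define the Lipschitz function

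$$f^*(c)=\max_{|w|\le2r}\big(f(w)-\mu|w-c|\big),$$

and let $w_c$ be a maximizer. Comparison with $w=0$ gives $|w_c|/2-|w_c-c|\ge-|c|$, so $|w_c|\le4|c|$. Therefore

$$f^*(0)=0,\qquad f^*(c)\le f(w_c)\le o(|c|)\quad\text{as }c\to0. \tag{6}$$

For all small $c$ we have $|w_c|<r$ and $z+w_c\in\Omega$. We check that also $D(z+w_c)<\epsilon$. For $s\le r$, maximality gives $f(w_c+se_i)\le f(w_c)+\mu s$, so the quotient defining $D(z+w_c)$ is at most $p_1+p_2+2\mu\le3\mu$. For $s>r$, the quotient is at most $D(z)+4K|w_c|/r$, which is below $\epsilon$ for small $c$.

Suppose that the lemma is false. Then $H$ is not differentiable at $z+w_c$ for any small $c$. By Rademacher's theorem, for almost every small $c$, the function $H$ is differentiable at $z+c$ and $f^*$ is differentiable at $c$. For such $c$ we must have $w_c\ne c$. Put $\nu=(w_c-c)/|w_c-c|$.

Since $f^*(c')\ge f(w_c)-\mu|w_c-c'|$, with equality at $c'=c$, we have $\nabla f^*(c)=\mu\nu$. Since $f(w)\le f(w_c)+\mu(|w-c|-|w_c-c|)$ near $w_c$, we have $(z+w_c,\ p+\mu\nu)\in\mathcal A$. Substituting this pair into (5) gives

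$$\nabla f^*(c)\cdot(p^*-p)\ge\mu^2/4\quad\text{for almost every small }c.$$

Integrate along almost every line parallel to $p^*-p\ne0$ and use continuity. This gives $f^*(t(p^*-p))\ge t\mu^2/4$ for small $t>0$, contradicting (6). ∎

**Lemma 15.** *Let $Y\subseteq[-1,1]^3$ be a nonempty ordered set of $M$ flags, and let $0<w\le1$. Suppose that $Y$ meets $k_1$ of the $(1,w)$-cells and $k_2$ of the $(w,1)$-cells. Then*

$$I_Y(3w)=\Omega\left(\frac{wM^3}{k_1k_2\,m_Y(w,w)}\right).$$

*Proof.* We count triples $\omega'\preceq\omega\preceq\omega''$ in $Y$ such that $\omega',\omega$ share a $(1,w)$-cell and $\omega,\omega''$ share a $(w,1)$-cell.

In each $(1,w)$-cell, fewer than $M/(4k_1)$ flags $\omega$ have fewer than $M/(4k_1)$ choices of $\omega'$. Likewise, in each $(w,1)$-cell, fewer than $M/(4k_2)$ flags have fewer than $M/(4k_2)$ choices of $\omega''$. At least $M/2$ flags are of neither kind, so there are at least $M^3/(32k_1k_2)$ triples. By (a), each triple satisfies

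$$|g(\omega',\omega'')|=|g(\omega',\omega)+g(\omega,\omega'')+(\xi-\xi')(x''-x)|\le3w.$$

Given $\omega'$ and $\omega''$, the middle flag satisfies $|x-x''|\le w$, $|y-y''|\le2w$ and $|\xi-\xi'|\le w$. This region meets $O(1/w)$ of the $(w,w)$-cells. By (a), each pair $(\omega',\omega'')$ is counted $O(m_Y(w,w)/w)$ times. ∎

The last lemma is an ordered form of the high-low estimate [4, 17]. We prove it in the manner of the double large sieve [3].

**Lemma 16.** *Let $Y\subseteq[-1,1]^3$ be a nonempty $\sigma$-separated set of $M$ flags, with $0<\sigma\le1$. Let $0<\beta<1$ and $E\ge1$, and suppose that*

$$\sqrt{m_Y(u,1)\,m_Y(1,u)}\le Eu^{3/2+\beta}M\quad\text{for all }\sigma\le u\le1. \tag{7}$$

*Then $I_Y(w/2)=O(E\log(2M)\,w^{1+\beta}M^2)$ for all $\sigma\le w\le1$.*

*Proof.* List $Y$ in order as $\omega_1,\dots,\omega_M$. Put $c_i=y_i-\xi_ix_i$, $\mathrm e(t)=\exp(2\pi\sqrt{-1}\,t)$, and

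$$F(\lambda)=\sum_{i\le j}\mathrm e(\lambda g(\omega_i,\omega_j))=\sum_{i\le j}\mathrm e(\lambda(y_j-c_i-\xi_ix_j)).$$

We first show that, for every $\Lambda\ge1$,

$$\int_\Lambda^{2\Lambda}|F(\lambda)|\,d\lambda=O\left(\log(2M)\,\Lambda^{3/2}M\sqrt{m_Y(1/\Lambda,1)\,m_Y(1,1/\Lambda)}\right). \tag{8}$$

The indicator of $i\le j$ equals $\int_0^1 Q(\theta)\mathrm e((j-i)\theta)\,d\theta$, where $Q(\theta)=\sum_{k=0}^{M-1}\mathrm e(-k\theta)$ and $\int_0^1|Q|=O(\log 2M)$. It therefore suffices to prove (8), without the logarithm, for each of the sums

$$F_\theta(\lambda)=\sum_{i,j}\mathrm e((j-i)\theta)\,\mathrm e(\lambda(y_j-c_i-\xi_ix_j)).$$

Fix a smooth even function $\psi\ge0$ with integral $1$ and support in $[-1/8,1/8]$. Its Fourier transform $\hat\psi(x)=\int\psi(\zeta)\mathrm e(-\zeta x)\,d\zeta$ is at least $1/2$ on $[-1,1]$. We have $F_\theta(\lambda)=\int A(\zeta,\lambda)B(\zeta,\lambda)\,d\zeta$, where

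$$A=\sum_i\psi(\zeta-\lambda\xi_i)\,\mathrm e(-i\theta-\lambda c_i),\qquad B=\sum_j\frac{\mathrm e(j\theta+\lambda y_j-\zeta x_j)}{\hat\psi(x_j)}.$$

For $\lambda\in[\Lambda,2\Lambda]$, the factor $A$ vanishes unless $|\zeta|\le3\Lambda$.

Majorize the rectangle $[-3\Lambda,3\Lambda]\times[\Lambda,2\Lambda]$ by a fixed smooth bump dilated by $\Lambda$, and expand $|B|^2$. The integral of $|B|^2$ over the rectangle is

$$O\Big(\Lambda^2\sum_{j,j'}(1+\Lambda|x_j-x_{j'}|)^{-2}(1+\Lambda|y_j-y_{j'}|)^{-2}\Big)=O\big(\Lambda^2M\,m_Y(1/\Lambda,1)\big).$$

The last step holds because the flags of $[-1,1]^3$ with $(x,y)$ in a square of side $1/\Lambda$ lie in $O(1)$ of the $(1/\Lambda,1)$-cells.

For $A$, take a smooth $\chi\ge0$ that equals $1$ on $[1,2]$ and has support in $[1/2,3]$. Then

$$\iint\chi(\lambda/\Lambda)|A|^2\,d\zeta\,d\lambda\le\sum_{i,i'}\left|\int\chi(\lambda/\Lambda)\,(\psi*\psi)(\lambda(\xi_i-\xi_{i'}))\,\mathrm e(-\lambda(c_i-c_{i'}))\,d\lambda\right|.$$

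A term vanishes unless $|\xi_i-\xi_{i'}|\le1/\Lambda$. In that case, the trivial bound and two integrations by parts show that it is $O(\Lambda(1+\Lambda|c_i-c_{i'}|)^{-2})$. The flags of $[-1,1]^3$ with $(\xi,c)$ in a square of side $1/\Lambda$ lie in $O(1)$ of the $(1,1/\Lambda)$-cells. So the sum is $O(\Lambda M\,m_Y(1,1/\Lambda))$. The Cauchy–Schwarz inequality now gives (8).

Apply (7) with $u=\max\{\sigma,1/\Lambda\}$, and note that $|F(-\lambda)|=|F(\lambda)|$. By (8) and the monotonicity of $m_Y$,

$$\int_{\Lambda\le|\lambda|\le2\Lambda}|F|=O\left(E\log(2M)\,M^2\Lambda^{-\beta}\max\{1,\sigma\Lambda\}^3\right). \tag{9}$$

Fix a smooth even function $\phi$ with integral $1$ that is positive on $(-1,1)$ and zero elsewhere. Put

$$J(w)=\frac1w\sum_{i\le j}\phi\big(g(\omega_i,\omega_j)/w\big)=\int\hat\phi(w\lambda)F(\lambda)\,d\lambda.$$

By separation, only the terms $i=j$ contribute to $J(\sigma)$. Also, (7) at $u=\sigma$ gives $1\le E\sigma^{3/2+\beta}M$. Hence $J(\sigma)=M\phi(0)/\sigma=O(Ew^\beta M^2)$.

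To compare $J(w)$ with $J(\sigma)$, we use

$$|\hat\phi(w\lambda)-\hat\phi(\sigma\lambda)|=O\left(\min\{w|\lambda|,\ 1,\ (\sigma|\lambda|)^{-3}\}\right).$$

The range $|\lambda|\le1$ contributes $O(wM^2)$ to $|J(w)-J(\sigma)|$. By (9), the rest contributes

$$O\Big(E\log(2M)M^2\sum_{\Lambda=1,2,4,\dots}\Lambda^{-\beta}\min\{w\Lambda,1\}\Big)=O\big(E\log(2M)\,w^\beta M^2\big).$$

The lemma follows because $I_Y(w/2)=O(wJ(w))$. ∎

We now combine the four lemmas.

*Proof of Theorem 9.* Take $X$ and $h$ from Lemma 13, and define

$$H(a,b)=h(a,b)-\Big(\frac32+\frac\gamma2\Big)|1-a-b|-\frac\gamma8\Big(\sqrt{1+(a-b)^2}-1\Big).$$

This function is Lipschitz and tends to $-\infty$ at infinity. It equals $\gamma/2$ at the origin and is nonpositive where $a+b\ge1$. It therefore attains its maximum in $\Omega=\{a+b<1\}$.

Apply Lemma 14 with $\epsilon=\gamma/4$. We obtain a point $(a,b)\in\Omega$ at which $H$, and hence $h$, is differentiable. The last term of $H$ changes by at most $\gamma s/8$ when one coordinate increases by $s$. With $\beta=\gamma/4$, it follows that

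$$\frac{h(a+s,b)+h(a,b+s)}2\le h(a,b)-\Big(\frac32+\beta\Big)s\qquad\text{for }0\le s\le1-a-b. \tag{10}$$

Fix $\bar\omega=(\bar x,\bar y,\bar\xi)\in X$ and rescale by

$$\Psi(\omega)=\left(\frac{x-\bar x}{\eta^a},\ \frac{g(\bar\omega,\omega)}{\eta^{a+b}},\ \frac{\xi-\bar\xi}{\eta^b}\right).$$

A direct calculation gives $g(\Psi\omega,\Psi\omega')=g(\omega,\omega')/\eta^{a+b}$. So $X'=\Psi(X)$, with the inherited order, is $\sigma$-separated for $\sigma=\eta^{1-a-b}$. It contains $0$, and (4) becomes

$$|X'\cap P_{\eta^s,\eta^t}(\omega)|=\eta^{-h(a+s,b+t)+o(1)}\qquad(\omega\in X'). \tag{11}$$

Let $Y=X'\cap P_{1,1}(0)=X'\cap[-1,1]^3$. Its size is $M=\eta^{-h(a,b)+o(1)}$. Fix $0<t<1-a-b$ and put $w=\eta^t$. By (10) and (11), condition (7) holds with $E=\eta^{-o(1)}$. Lemma 16, applied at scale $6w$, gives

$$I_Y(3w)\le wM^2\eta^{\beta t-o(1)}. \tag{12}$$

To apply Lemma 15, choose one flag $\omega\in Y$ from each of the $k_1$ cells in that lemma. The sets $P_{1,w}(\omega)$ lie in $P_{2,2}(0)$, which contains $M\eta^{-o(1)}$ flags of $X'$ by (11). By (b) and (c), each flag lies in $O(1)$ of these sets. So (11) gives $k_1\le M\eta^{h(a,b+t)-o(1)}$. In the same way, $k_2\le M\eta^{h(a+t,b)-o(1)}$. Also $m_Y(w,w)\le\eta^{-h(a+t,b+t)-o(1)}$. Lemma 15 now yields

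$$I_Y(3w)\ge wM^2\eta^{\Gamma(t)+o(1)}, \tag{13}$$

where

$$\Gamma(t)=h(a+t,b+t)-h(a+t,b)-h(a,b+t)+h(a,b).$$

Letting $\eta\to0$ in (12) and (13) gives $\Gamma(t)\ge\beta t$ for every $0<t<1-a-b$. But $h$ is differentiable at $(a,b)$, so $\Gamma(t)/t\to0$ as $t\to0$. This contradiction proves the theorem. ∎

### A.6 Proof of Lemma 12

Let $w\ne v$ be a data point, and suppose that the cone at $v$ containing $w$ contains a candidate. The nearest such candidate $u$ has $\delta(v,u)\le\delta(v,w)$. Since $\angle uvw<60^\circ$,

$$\delta(u,w)^2<\delta(v,u)^2+\delta(v,w)^2-\delta(v,u)\delta(v,w)\le\delta(v,w)^2.$$

Hence every defective node $v$ has a cone that contains no data point within distance $r_v$.

Consider the defective nodes with $r_v\ge R$ in a cube of side $R$. Split them into $O(1)$ groups, each of diameter at most $R$ and with a common empty cone $\mathcal C$. Distinct nodes $v,v'$ in a group satisfy $v'-v\notin\mathcal C\cup(-\mathcal C)$. So the projection along a fixed interior direction of $\mathcal C$ keeps them $\Omega(1)$ apart, and the group has $O(R^{d-1})$ nodes. Lemma 5 with $\alpha=d-1$ completes the proof. ∎
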